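# Comparing Values of Information: A Graphical Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Everitt et al. (2021) determined when the graph of a single-decision problem allows an observation to have positive value. We extend their theorem from the sign of one value to comparisons between values. For an agent that does not forget, with any number of decisions and utility nodes, we give a polynomial-time graphical criterion for when one schedule of observations is worth at least as much as another in every compatible model. We prove it sound and complete. When there is one decision or one utility node, we also characterise the attainable numerical values up to closure. Every assignment of values that respects the criterion is a limit of attainable assignments, and every assignment that respects it strictly is attained exactly.

## 1 Introduction

A designer who chooses what an agent may observe usually has to choose between alternatives. It is then not enough to know that each input might be useful. Can one input replace another without loss? Does it matter when an input arrives? Two examples will illustrate these questions.

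**Example 1 (Choosing features).** In the grade prediction problem of Everitt et al. (2021), accuracy depends on a prediction and on the last node of the chain

$$\textit{Race}\to\textit{School}\to\textit{Education}\to\textit{Grade}.$$

Each of the four variables can be valuable to a predictor with no other input. What does the graph imply about the sizes of the four values?

**Example 2 (Timing a measurement).** A patient's outcome $U$ depends on a disease $S$ and on two treatments $D_1,D_2$. A test result $X$ depends on $S$ and on an instrument setting $Z$, so that $Z\to X\leftarrow S\to U$. The result arrives between the treatments. Can it help to know $Z$ before the first one?

**Contributions.** We strengthen the value of information (VoI) criterion of Everitt et al. in two ways.

- *Dominance.* Theorem 5 decides from the graph whether one observation schedule is always at least as valuable as another. The schedules need not be nested, decisions may influence later observations, and there may be several utility nodes. The earlier criterion is the case of one decision and two schedules that differ in one node.
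- *Value profiles.* Theorem 8 shows that, with one decision or one utility node, these comparisons imply every valid weak inequality between continuous functions of the values. This covers the whole setting of Everitt et al., who list the relative strength of incentives as a question their results cannot address.

**Applicability.** We assume that the agent remembers its observations and decisions, as in classical influence diagrams. Theorem 5 therefore applies to finite-horizon partially observed Markov decision processes with a reward at each step. Unobservable variables are simply nodes that occur in neither schedule.

## 2 Setup

### 2.1 Diagrams and Models

We use the structural causal influence models of Everitt et al. (2021). Since the information links will vary, we keep them separate from the graph.

**Definition 1 (Diagram and model).** A *diagram* $G$ is a finite directed acyclic graph whose nodes are *structure nodes*, *decisions* $D_1,\dots,D_n$, and *utility nodes*. Decisions have no parents and utility nodes have no children.

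A *model* $M$ on $G$ gives each node a finite domain, which is real for utility nodes. It makes each non-decision node a function of its parents and of its own finite exogenous variable. The exogenous variables are mutually independent. The *total utility* is the sum of the utility nodes.

The sets $\mathrm{An}(\cdot)$ and $\mathrm{Desc}(\cdot)$ of ancestors and descendants include their arguments. The *family* of a node consists of the node and its parents. The *moral graph* of an ancestral set joins two nodes whenever both lie in the family of some node of the set.

### 2.2 Schedules

**Definition 2 (Schedule).** A *schedule* is a sequence $A=(A_1\subseteq\dots\subseteq A_n)$ of sets of structure nodes with $A_i\cap\mathrm{Desc}(D_i)=\emptyset$ for every $i$. An *$A$-policy* chooses each $D_i$ as a function of $A_i$ and $D_1,\dots,D_{i-1}$. The *value* $v_M(A)$ is the largest expected total utility of an $A$-policy in $M$.

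Because the sets are nested, $A_i$ can be influenced only by decisions before $D_i$. The information links therefore create no cycle. A randomised policy is a mixture of deterministic ones, even if its decisions share randomness, so it cannot exceed $v_M(A)$. When $n=1$ we identify a schedule with its only set.

## 3 Dominance

**Definition 3 (Dominance).** Schedule $A$ *dominates* $B$ in $G$, written $A\succeq B$, if $v_M(A)\ge v_M(B)$ for every model $M$ on $G$.

Our criterion removes the decisions from last to first. At each step it searches outwards from the utility nodes that the decision can influence. The schedule $B$ determines the graph that is searched, and $A$ determines where the search stops.

**Definition 4 (Backward test).** Given $(G,A,B)$, accept if $n=0$. Otherwise put $D=D_n$, and call a structure node *hidden* if it is not in $A_n$.

1. Let $P$ be the set of parents of the utility nodes in $\mathrm{Desc}(D)$. Let $H$ be the moral graph of $\mathrm{An}(P\cup B_n)$.
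2. Let $K$ be the smallest superset of $P$ that contains all $H$-neighbours of each of its hidden members.
3. Reject if a hidden member of $K$ lies in $B_n$.
4. Let $K^-=K\setminus\mathrm{Desc}(D)$, and let $\Delta$ be the set of decisions in $\mathrm{An}(K^-)$. Form $G^-$ by deleting $\mathrm{Desc}(D)$ and, if $P\ne\emptyset$, adding a utility node $Q$ with parents $K^-\cup\Delta$.
5. Continue with $(G^-,A^-,B^-)$, where $A^-$ and $B^-$ omit the last sets of $A$ and $B$.

Each round consists of a few graph searches and adds at most one node, so the test takes polynomial time.

**Theorem 5 (Dominance criterion).** *For every diagram $G$ and all schedules $A$ and $B$, we have $A\succeq B$ if and only if the backward test accepts $(G,A,B)$.*

*Proof.* Completeness (*only if*) is Lemma 11 in Appendix C.2. We prove soundness by induction on $n$. The case $n=0$ is trivial.

Fix a model $M$ and suppose that the test accepts. Let $C$ be the set of hidden members of $K$, and let $F=K\setminus(C\cup\{D\})$. Then $C\cap B_n=\emptyset$ and $F\subseteq A_n\cup\{D_1,\dots,D_{n-1}\}$. Write $\mathcal U^D$ for the sum of the utility nodes in $\mathrm{Desc}(D)$.

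Consider the policies whose first $n-1$ rules are allowed by $B$, and whose last rule depends on $B_n$, $F$ and the earlier decisions. Under such a policy, the law of

$$W=\mathrm{An}(P\cup B_n)\cup\{D_1,\dots,D_n\}$$

is a product with one factor for each node. No decision factor involves $C$. A structure factor that involves $C$ involves only nodes of $K$, because families are cliques of $H$. So the conditional law of $C$ given $W\setminus C$ depends only on $F$ and $D$, and is the same for all these policies. As $P\subseteq K$, there is a function $h$, independent of the policy, such that almost surely

$$\mathbb E[\mathcal U^D\mid W\setminus C]=h(F,D).$$

Let $\delta(f)$ maximise $h(f,\cdot)$. The last rule affects neither $F$ nor the other utility nodes. Hence replacing the last rule of any $B$-policy by $D=\delta(F)$ does not lower its expected utility.

Every node of $\mathrm{An}(P)\cap\mathrm{Desc}(D)$ other than $D$ has a directed path to $P$ consisting of hidden nodes. It therefore lies in $C$, and its parents lie in $K$. Once we set $D=\delta(F)$, it follows that $\mathcal U^D$ is a function of $K^-$ and the exogenous variables of $\mathrm{Desc}(D)$. Give this function to $Q$, if $Q$ is present, and keep the other surviving functions. The resulting model $M^-$ on $G^-$ satisfies

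$$v_M(B)\le v_{M^-}(B^-)\le v_{M^-}(A^-)\le v_M(A).$$

The first inequality was just shown, and the second is the induction hypothesis. The third holds because $A$ allows the rule $\delta$. ∎

For completeness we run the elimination in reverse. The difficulty is that $Q$ reads nodes that no utility node of $G$ can read. Copying their values along the graph could reveal them to an agent with schedule $A$, and there may be no directed path to copy along. We instead encrypt the values with keys kept at hidden nodes. Where necessary, the agent must deliver the encrypted values itself, and an authentication check detects false reports.

With one decision, the test is a single d-separation.

**Corollary 6 (Single decision).** *Let $n=1$, and let $\mathbf U^D$ be the set of utility nodes in $\mathrm{Desc}(D)$. Then $A\succeq B$ if and only if*

$$B\setminus A\ \perp\ \mathbf U^D\ \big|\ \big(A\cap\mathrm{An}(B\cup\mathbf U^D)\big)\cup\{D\}.$$

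*Proof.* Both sides hold if $\mathbf U^D$ is empty, so assume it is not. For three disjoint sets, d-separation is equivalent to separation in the moral graph of their ancestors (Lauritzen et al., 1990). Here the ancestors form $\mathrm{An}(B\cup\mathbf U^D)$. Its moral graph extends $H$ only by the nodes $\mathbf U^D$ and by edges inside $P\cup\mathbf U^D$. Separation thus fails exactly when $H$ has a path of hidden nodes from $P$ to $B$, which is when the test rejects. ∎

For $B=A\cup\{X\}$ with $X\notin A$, the condition becomes $X\perp\mathbf U^D\mid A\cup\{D\}$. This is the VoI criterion of Everitt et al. Their graph also contains the information links, but these only add moral edges with an endpoint in the conditioning set.

We now apply the test to Example 2, with $B=(\{Z\},\{Z,X\})$. For $A=(\emptyset,\{Z,X\})$, the first round puts $Z$ into $K$ as a neighbour of the hidden node $S$. The second round then rejects. Early knowledge of the setting can therefore help, although it is independent of the disease. For $A=(\emptyset,\{S\})$, the search never reaches $Z$ and the test accepts. Observing the disease before the second treatment always replaces both observations.

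Utility nodes cannot be tested one at a time. Take $Z\to X\leftarrow S$ with $S\to U_1$ and $X\to U_2$, and let one decision $D$ be a parent of both utility nodes. By Corollary 6, $\{X\}\succeq\{Z\}$ if either utility node is removed, but not if both are present. For a witness, let $S$ and $Z$ be independent fair signs, and put

$$X=S+Z,\qquad D\in\{-1,1\},\qquad U_1=-2DS,\qquad U_2=DX.$$

The total utility is $D(Z-S)$, so $v(\{Z\})=1$ and $v(\{X\})=0$.

## 4 Value Profiles

A graph might impose constraints beyond pairwise comparisons. For instance, it might force diminishing returns, or bound the ratio of two values of information. To capture all such constraints, we consider all values together.

**Definition 7 (Profile).** The *profile* of $M$ is the function $v_M$ on the finite set of schedules. A real function $f$ on schedules is *monotone* if $A\succeq B$ implies $f(A)\ge f(B)$. It is *strictly monotone* if, in addition, $f(A)>f(B)$ whenever $A\succeq B$ and $B\not\succeq A$.

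**Theorem 8 (Profile criterion).** *Suppose that $G$ has exactly one utility node, or has exactly one decision and at least one utility node. Then:*

1. *The closure of the set of profiles of models on $G$ is the set of monotone functions.*
2. *Every strictly monotone function is the profile of a model on $G$.*

*Proof.* Profiles are monotone by definition, and monotonicity is preserved by limits. Constant functions are profiles, as are nonnegative multiples of profiles. By Lemma 9, so are sums of profiles. The profiles therefore form a convex cone.

Call a set of schedules an *up-set* if it contains every schedule that dominates one of its members. Decomposing a monotone function into level sets writes it as a constant plus a nonnegative combination of indicators of up-sets. Lemma 12 shows that each such indicator is a limit of profiles. This proves (1).

All monotone functions lie in the linear space of functions that agree on mutually dominating schedules. The strictly monotone functions form an open subset of this space, so they lie in the relative interior of the monotone cone. A finite-dimensional convex set and its closure have the same relative interior (Rockafellar, 1970, Theorem 6.3). This proves (2). ∎

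Consequently, if $\Phi$ is continuous and $\Phi(v_M)\ge0$ for all models on such a diagram, then $\Phi(f)\ge0$ for every $f$ that respects the backward test.

In Example 1, each nonempty set of features is equivalent to its member nearest to *Grade*, and the four features are strictly ordered along the chain. By Theorem 8, any numbers $0<r<s<e<g$ are the values of information of *Race*, *School*, *Education* and *Grade* in some model. Thus the graph gives no guarantee that the sensitive attribute is much less valuable than the grade itself, however long the chain.

Appendix A shows that neither the hypothesis on $G$ nor the strictness in (2) can simply be dropped.

## 5 Related Work

**Criteria for positive value.** Sound criteria for removing an information link are due to Fagiuoli and Zaffalon (1998) and Lauritzen and Nilsson (2001). Completeness for one decision was proved by Everitt et al. (2021), and independently by Lee and Bareinboim (2020) and Zhang et al. (2020). Van Merwijk et al. (2022) proved completeness for chance observations in soluble diagrams, and Carey et al. (2024) obtained partial results for insoluble ones. These last two papers concern the removal of one link. They permit forgetting, so Theorem 5 does not subsume them. They do not compare arbitrary schedules or describe attainable values.

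**Comparing values.** The closest earlier result on comparisons is by Poh and Horvitz (1996). They show that if one set of nodes d-separates another from the utility node, then the first is at least as valuable to a given decision. For one utility node, the soundness half of Corollary 6 is essentially their result, combined with the fact that extra observations never hurt. They prove no converse. Shachter (1999) computes values of information in a specified model.

Blackwell (1953) compares experiments with given distributions over all decision problems, and Greenshtein (1996) treats sequential experiments. Berker et al. (2026) maximise the gain from refining information over all payoffs, with the decision tree and its probabilities fixed. In our setting only the graph is fixed. Chen and Waggoner (2016) study value as a set function of the signals, and encode general monotone set functions as decision problems when no graph is prescribed. Theorem 8 determines how much of this freedom remains on a given graph.

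**Proof techniques.** The backward test follows the elimination of decisions in Shachter (1986). Intersecting a candidate separator with an ancestral set is standard (Tian et al., 1998). Lemma 10 uses one-time pads (Shannon, 1949), one-time authentication (Gilbert et al., 1974), and the standard device of masking an integer with a much larger random one. Van Merwijk et al. (2022) previously used random tables to force a decision to pass on a value. The chain of differences in Lemma 12 adapts the chain of products of Everitt et al. (2021). Its combination of conjunctions and disjunctions resembles secret sharing for general access structures (Benaloh and Leichter, 1988).

| Work | Question | Setting | Result |
|---|---|---|---|
| Poh and Horvitz | Compare two sets | Observed at one decision | Sound |
| Everitt et al. | Is one link useful? | One decision | Sound and complete |
| Van Merwijk et al. | Is one chance link useful? | Soluble diagrams | Sound and complete |
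| Theorem 5 | Compare any two schedules | No forgetting | Sound and complete |
| Theorem 8 | All values jointly | No forgetting; one decision or one utility node | Exact up to closure |

## 6 Discussion and Conclusion

The backward test finds every dominance between schedules that follows from the graph. If it accepts, a designer can replace one schedule by the other without knowing the probabilities or the utilities. If it rejects, the replacement loses utility in some compatible model. With one decision or one utility node, these comparisons also determine the closure of the set of attainable values.

Two questions remain open here. With several decisions and several utility nodes, the graph can impose further linear constraints, and we have not characterised them. We have also not treated agents that forget. Finally, our witnesses may have large domains, so restricted classes of models may satisfy more comparisons than the test reports.

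## A Profile Examples

**Two decisions and two utility nodes.** Let $G$ consist of $X_i\to U_i\leftarrow D_i$ for $i=1,2$. Consider

$$O=(\emptyset,\emptyset),\quad A=(\{X_1\},\{X_1\}),\quad A'=(\emptyset,\{X_2\}),\quad B=(\{X_1\},\{X_1,X_2\}).$$

The two problems are independent, so every model satisfies $v(A)+v(A')=v(O)+v(B)$. The indicator of the schedules that dominate $B$ is monotone. It equals 1 at $B$ and 0 at the other three schedules, so it is not a limit of profiles.

**An unattained limit.** Let $X$ have parents $Z,S,D_1$, let $U$ have parents $S,D_2$, and let there be no other edges. Consider

$$O=(\emptyset,\emptyset),\quad A=(\emptyset,\{Z,X\}),\quad B=(\{Z\},\{Z,X\}).$$

Let $\gamma(z,d)\ge0$ be the expected gain to $D_2$ from seeing $X$ when $Z=z$ and $D_1=d$. Then

$$v(A)-v(O)=\max_d\mathbb E\,\gamma(Z,d),\qquad v(B)-v(O)=\mathbb E\max_d\gamma(Z,d).$$

If the first quantity vanishes, so does the second. Yet the backward test shows that neither $A$ nor $O$ dominates $B$. The indicator of the schedules that dominate $B$ is therefore monotone but is not a profile.

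## B Proof Preliminaries

To *attach* a value to a structure node is to add a coordinate to its domain. The coordinate may use fresh randomness, the node's existing value, and its parents. A coordinate attached to a decision is chosen by the agent. Existing structural functions ignore new coordinates unless we say otherwise.

To *relay* a value along a directed path is to attach a copy to each later node of the path. A relay never enters a decision, since decisions have no parents.

The *product* of models $M_1,\dots,M_r$ on $G$ runs them in separate coordinates, with independent exogenous variables. Its utility functions are specified when it is used. Let $\mathcal U_s$ be the total utility that $M_s$ assigns to the $s$-th coordinates.

**Lemma 9 (Products).** *Every $A$-policy in the product has $\mathbb E\,\mathcal U_s\le v_{M_s}(A)$, and one policy attains equality for all $s$. In particular, adding the utility functions adds the profiles.*

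*Proof.* Fix the exogenous variables of all factors except $M_s$. The other coordinates of $A_i$ are then functions of $D_1,\dots,D_{i-1}$. By induction on $i$, each $D_i$ is a function of the $s$-th coordinates of $A_i$. So the $s$-th coordinates of the decisions follow an $A$-policy for $M_s$, and averaging gives the bound. Equality holds when each coordinate follows its own optimal policy. ∎

A model is *integral* if each utility node is an integer-valued function of its parents alone. It is *win/lose* if, moreover, there is one utility node and its values lie in $\{0,1\}$. For fixed $A$ and $B$, call $M'$ an *$\varepsilon$-emulation* of $M$ if

$$v_{M'}(B)\ge v_M(B)\qquad\text{and}\qquad v_{M'}(A)\le v_M(A)+\varepsilon.$$

## C Proofs

### C.1 Emulating Additional Edges

Fix $(G,A,B)$ with $n\ge1$. Let $D,P,H,K$ and the hidden nodes be those of the first round of the test, and assume $P\ne\emptyset$. These objects stay fixed when we add utility nodes or edges into utility nodes.

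**Lemma 10 (Emulation).** *Let $\varepsilon>0$.*

*(a) Let $G^+$ add utility nodes to $G$, each having as parents $D$ and one node of $K\setminus\{D\}$. Every integral model on $G^+$ has an integral $\varepsilon$-emulation on $G$.*

*(b) Let $G$ have one utility node $U$, and let $G^+$ add edges from $K\cup\{D\}$ to $U$. Every win/lose model on $G^+$ has a win/lose $\varepsilon$-emulation on $G$.*

*Proof.* Build $K$ by breadth-first search from $P$, expanding only hidden nodes. This gives each node of $K$ a depth, with depth 0 on $P$. Each node $z$ of positive depth has a hidden $H$-neighbour $y\in K$ of smaller depth.

Call an edge *extra* if it is not in $G$. Take an extra edge $z\to V$, where $z\ne D$ has positive depth, and choose $y$ as above. We will replace this edge by $y\to V$ and $D\to V$, with arbitrarily small emulation error. Let $M$ be the current model, $\omega$ its exogenous variables, and $\psi$ its function at $V$. We also write $z$ for the value of that node in its current domain.

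Since $z$ and $y$ are adjacent in $H$, both lie in the family of some $c\in\mathrm{An}(P\cup B_n)$.

*Case 1: $c=y$.* Attach a copy of $z$ to its child $y$, and let $V$ read that copy. No $A$-policy observes $y$, so the value of $A$ is unchanged. A $B$-policy can ignore the copy.

In the remaining cases $y$ is a parent of $c$. We will attach a fresh random *key* to $y$, attach to $c$ a *message* $e$ computed from the key and $z$, and relay $e$ from $c$. Two facts hold for any fixed $A$-policy in the resulting model.

(i) *The decisions and all old coordinates of non-utility nodes are functions of $(\omega,e)$.* This holds because the key is at a hidden node. Substituting a constant $e_0$ for the message in the policy, and dropping any new coordinate of $D$, gives an $A$-policy for $M$. Let $u(\omega,e_0)$ be its total utility in $M$. Then $M$ assigns total utility $u(\omega,e)$ to the old coordinates of the actual run. Moreover,

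$$\mathbb E\,u(\omega,e')\le v_M(A)\quad\text{for every random }e'\text{ independent of }\omega.\tag{1}$$

(ii) *The value $z$ is a function of $\omega$ alone.* It is determined by $\omega$ and the decisions in $\mathrm{An}(c)$. If there are any, let $D_j$ be the last. The set $A_j$ contains no descendant of $D_j$, and hence no descendant of $c$. So none of $D_1,\dots,D_j$ sees the message, and all of them are functions of $\omega$.

*Case 2: $c\in\mathrm{An}(B_n)$.* Identify the domain of $z$ with $\mathbb Z_N$. The key consists of a uniform $k\in\mathbb Z_N$ and an independent uniform table $T:\mathbb Z_N\to\mathbb Z_q$. Relay

$$e=\big(z+k,\ T(z+k)\big)$$

to a node of $B_n$, and attach a report $(\alpha,\tau)\in\mathbb Z_N\times\mathbb Z_q$ to $D$. If $\tau=T(\alpha)$, let $V$ pay $\psi$ with $\alpha-k$ in place of $z$. Otherwise let it pay $\min\psi$. A $B$-policy recovers its old utility by reporting $e$.

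Now fix an $A$-policy. By (ii), $e$ is uniform given $\omega$, so it is independent of $\omega$. By (i), the report is a function of $(\omega,e)$. Given $(\omega,k,e)$, every table entry other than $T(z+k)$ is still uniform. Hence

$$\Pr\big(\alpha\ne z+k\ \text{ and }\ \tau=T(\alpha)\big)\le1/q.$$

Outside this event, $V$ pays at most its old payoff. By (1), the expected total utility is at most $v_M(A)+(\max\psi-\min\psi)/q$. Take $q$ large.

*Case 3: $c\in\mathrm{An}(P)$, in part (b).* Use a uniform key $k\in\mathbb Z_N$, and relay $e=z+k$ to a node of $P$. Now $V=U$ reads $e$ from that node and $k$ from $y$, and so recovers $z$. The total utility is unchanged in every run. By (ii), $e$ is independent of $\omega$ under any $A$-policy, so (1) bounds the value of $A$. A $B$-policy can ignore the new coordinates.

*Case 4: $c\in\mathrm{An}(P)$, in part (a).* Here $\psi=\psi(z,d)$ is integer-valued. The key consists of independent numbers $r_d$, uniform on $\{1,\dots,L\}$, one for each $d\in\mathrm{dom}(D)$. The message has integer coordinates

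$$e_d=r_d+\psi(z,d),$$

and we give it a domain that also contains all values of $r$. Relay $e$ to a parent of some utility node $U\in\mathrm{Desc}(D)$. Relay $D$ to a parent of the same node. Add $e_D$ to the payoff of $U$, and let $V$ pay $-r_D$.

The total utility is unchanged in every run, and a $B$-policy can ignore the new coordinates. The relay of $D$ is unobserved, because $D$ is the last decision. Under an $A$-policy, (ii) shows that $e$ is a fixed translate of $r$ once $\omega$ is given. The total variation distance between the laws of $(\omega,e)$ and $(\omega,r)$ is therefore at most $|\mathrm{dom}(D)|\max|\psi|/L$. The function $u$ is bounded independently of $L$. Applying (1) with $e'=r$ shows that the error tends to zero as $L$ grows.

All four replacements preserve the required class of models. Each one lowers the sum of the depths of the tails of the extra edges, not counting edges from $D$. The sequence of replacements is thus finite and can be chosen from the graph alone, so the errors can be made to sum to at most $\varepsilon$.

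In (a), each added utility node now has parents $D$ and some $z\in P$. Choose a utility node $U\in\mathrm{Desc}(D)$ of $G$ with parent $z$, relay $D$ to a parent of $U$, and move the added payoff to $U$. In (b), the only possible remaining extra edge is $D\to U$, which we replace by a relay. No decision observes these relays, so the values are unchanged. ∎

### C.2 Dominance Criterion

**Lemma 11 (Dominance criterion completeness).** *If the backward test rejects $(G,A,B)$, then some integral model on $G$ has $v(B)>v(A)$. If in addition $G$ has one utility node, then for every $\varepsilon>0$ some win/lose model has $v(B)=1$ and $v(A)\le\varepsilon$.*

*Proof.* We use induction on $n$, over all diagrams. The test never rejects when $n=0$.

Suppose that the first round rejects, and let $b\in K\cap B_n$ be hidden. Make $b$ uniform on $q$ values and give $D$ the same domain. Give all other non-utility nodes one-point domains. The payoff $\mathbf 1[D=b]$ has value 1 under $B$ and $1/q$ under $A$. For the first claim, take $q=2$, put this payoff at a new utility node, set the other utilities to zero, and apply Lemma 10(a). For the second, take $q$ large, put the payoff at the existing utility node, and apply Lemma 10(b).

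Otherwise the test rejects $(G^-,A^-,B^-)$. Given a model with $n-1$ decisions, we can *restore* $\mathrm{Desc}(D)$ with one-point domains and zero utilities, without changing the values. If $P=\emptyset$, this and the induction hypothesis prove both claims.

So assume $P\ne\emptyset$. For each $D_j\in\Delta$, fix a directed path from $D_j$ to some $x_j\in K^-$. Relaying $D_j$ along this path changes neither value, since only later decisions can see the copies, and they already know $D_j$.

*One utility node.* In this case $Q$ is the only utility node of $G^-$. By induction, take a win/lose model with $v(B^-)=1$ and $v(A^-)\le\varepsilon/2$. After the relays, $Q$ can be computed from $K^-$. Restore $\mathrm{Desc}(D)$ and move the payoff of $Q$ to $U$, adding edges from $K^-$. Now apply Lemma 10(b) with error $\varepsilon/2$.

*The general case.* Form $G^{\mathrm s}$ from $G^-$ by replacing $Q$ with utility nodes $V_x$, one for each $x\in K^-$, where $V_x$ has parents $\{x\}\cup\Delta$.

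The test also rejects $(G^{\mathrm s},A^-,B^-)$. Indeed, $Q$ and every $V_x$ have the same decision ancestors, namely $\Delta$. These utility nodes play no part until the first round that treats a member of $\Delta$. In that round they contribute the same set $K^-\cup\Delta$ of parents, and they are all deleted. The two runs thus compute the same sets in every round.

By induction, some integral model on $G^{\mathrm s}$ has $v(B^-)>v(A^-)$. Restore $\mathrm{Desc}(D)$, add the relays, and attach to $D$ a report of the decisions in $\Delta$. Let each $V_x$ use the reported decisions in place of the true ones. For each $D_j\in\Delta$, add a utility node with parents $x_j$ and $D$. It pays $-L$ if the report of $D_j$ is false and 0 otherwise, where

$$L=\sum_{x\in K^-}(\max V_x-\min V_x).$$

Correcting the report never lowers the total utility, and both schedules allow a correct report. So both values are unchanged. Every added utility node now depends only on $D$ and one node of $K^-$. Lemma 10(a), with error smaller than the gap between the values, gives the required model. ∎

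### C.3 Profile Criterion

**Lemma 12 (Indicators of up-sets).** *Under the hypothesis of Theorem 8, the indicator of every up-set $\Upsilon$ is a limit of profiles.*

*Proof.* Constants are profiles, so assume that $\Upsilon$ and its complement are nonempty. If $B\in\Upsilon$ and $A\notin\Upsilon$, then $A\not\succeq B$, and the test rejects $(G,A,B)$.

**One utility node.** For each such pair, Lemma 11 gives a win/lose model, with utility $U_{B,A}$, in which $v(B)=1$ and $v(A)\le\varepsilon$. Take the product of these models and set

$$U=\max_{B\in\Upsilon}\ \min_{A\notin\Upsilon}U_{B,A}.$$

A schedule $B\in\Upsilon$ wins all the factors indexed by $B$ almost surely, so it has value 1. For $A\notin\Upsilon$ we have $U\le\sum_{B\in\Upsilon}U_{B,A}$. Lemma 9 then gives $0\le v(A)\le|\Upsilon|\varepsilon$. Let $\varepsilon$ tend to zero.

**One decision.** Since some test rejects, $D$ has a utility descendant. Let $\mathcal C$ be the closure of the convex cone of profiles. We proceed in three steps.

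*Step 1. If $A\not\succeq B$, some profile $v_{B,A}$ attains its maximum at $B$ and is strictly smaller at $A$.*

As the test rejects, $H$ contains a path $x_0,\dots,x_m$ of hidden nodes with $x_0\in P$ and $x_m\in B$. Start with one-point domains, and attach an independent fair bit $k_j$ to each $x_j$. For $1\le j\le m$, choose $c_j\in\mathrm{An}(P\cup B)$ whose family contains $x_{j-1}$ and $x_j$. Attach to $c_j$ the integer $p_j=k_{j-1}-k_j$.

Let $J=\{j:c_j\in\mathrm{An}(P)\}$. Relay $p_j$ to $P$ if $j\in J$, and to $B$ otherwise. The differences telescope, so we may define

$$Y=k_0-\sum_{j\in J}p_j=k_m+\sum_{j\notin J}p_j.$$

Let $D$ range over the values of $Y$, and relay it to a parent of every utility node in $\mathrm{Desc}(D)$. Each of the terms $-D^2$, $2Dk_0$, and $-2Dp_j$ for $j\in J$, can now be paid by one of those nodes. Set all other payoffs to zero. The total utility is

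$$2DY-D^2=Y^2-(D-Y)^2.$$

The variable $Y$ does not depend on $D$, so no schedule has value above $\mathbb E\,Y^2$. The second expression for $Y$ shows that $B$ attains this value. An $A$-policy sees only functions of the $p_j$. With positive probability all $p_j$ vanish, and given this event $Y=k_0$ is a fair bit. Hence $v(A)<\mathbb E\,Y^2$.

*Step 2. The set $\mathcal C$ is closed under pointwise maxima.*

By continuity, it suffices to treat the profiles of two models $M_1,M_2$. Utility nodes outside $\mathrm{Desc}(D)$ contribute a constant in expectation. Set them to zero, and add that constant to a utility node in $\mathrm{Desc}(D)$.

Take the product of $N$ copies of each model, and attach an index $s\in\{1,2\}$ to $D$. Relay $s$ to a parent of every utility node in $\mathrm{Desc}(D)$. Let each such node pay its average payoff over the copies of $M_s$.

Fix a schedule $A$. Let $w_s(a)$ be the optimal conditional expected utility in $M_s$ after observing $A=a$. Its mean is $v_{M_s}(A)$. Writing $a^{s,t}$ for the observation in copy $t$ of $M_s$, independence shows that the new model has value

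$$\mathbb E\max_{s\in\{1,2\}}\frac1N\sum_{t=1}^N w_s(a^{s,t}).$$

The summands are bounded, so the law of large numbers shows that this tends to $\max_s v_{M_s}(A)$. The construction does not depend on $A$, which proves the claim.

*Step 3. The indicator of $\Upsilon$ lies in $\mathcal C$.*

For $B\in\Upsilon$, define

$$g_B=\sum_{A\notin\Upsilon}\big(v_{B,A}-v_{B,A}(B)\big)\in\mathcal C.$$

By Step 1, $g_B$ is nowhere positive, vanishes at $B$, and is negative outside $\Upsilon$. For sufficiently large $\lambda$, the function

$$1+\max\Big(-1,\ \lambda\max_{B\in\Upsilon}g_B\Big)$$

is therefore the indicator of $\Upsilon$. It lies in $\mathcal C$ by Step 2. ∎
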